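# A Short Proof of Convergence for Generalized Cyclic Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized cyclic stochastic approximation (GCSA) minimizes a loss function from noisy gradient information by updating one subvector of the parameter at a time, in an order that may be random. The main theorem of Hernández (2017) asserts that the interpolated iterates have a subsequential limit solving an ordinary differential equation (ODE) and that, under a stability condition, the iterates converge with probability one (w.p.1). Its proof uses ten lemmas and takes its last step from Kushner and Clark (1978).

This paper gives a self-contained proof with two short lemmas. When GCSA is sampled at suitable deterministic times and the remaining noise is subtracted, it becomes Euler's method for the ODE, with a vanishing error in the slope.

Two hypotheses of the theorem are too weak as printed, and a counterexample is given for each. All of the conclusions are proved once these two hypotheses are amended. Under the printed hypotheses alone, the same proof gives a necessary and sufficient condition for all of the iterates to converge.

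# 1 Introduction

## 1.1 Motivation

A cyclic algorithm differs from ordinary stochastic approximation (SA) in two ways. The gradient is evaluated at several points within one iteration, and the amount of gain spent on each subvector is random. A convergence proof has to control both effects, in addition to the usual bias, noise, and discretization error.

These five errors can be handled together. Take a stretch of iterations short enough that the iterates hardly move, yet long enough that the random choice of subvectors averages out. Over that stretch the gradient may be frozen, and the algorithm takes one Euler step. Square summability of the gains guarantees that such stretches exist.

## 1.2 Literature Review

The theorem considered here is Theorem 2 of the dissertation of Hernández (2017), which builds on Hernandez and Spall (2014) and Hernandez (2016). Shi and Spall (2024) review GCSA alongside distributed methods. We know of no proof of the theorem other than the one in Sections 4.1–4.3 of the dissertation. That proof interpolates the five errors separately, shows that each vanishes on bounded time intervals, and refers to Kushner and Clark (1978, Theorem 2.3.1) for the passage from the ODE to convergence.

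For the ordinary SA recursion, Benaïm (1996) and Benaïm et al. (2005) develop a general theory of limit sets, which is not needed here. Kulkarni and Horn (1996) give an elementary deterministic convergence proof for that recursion and show that their noise condition is necessary. Corollary 1 below is in the same spirit.

Several ingredients of our proof are borrowed. The closest is the sampling of an SA recursion over time intervals of diminishing length, used by Qian et al. (2026) for contractive maps with Markovian noise and explicit families of gains. Subtracting the tail of the noise series is a form of the perturbed state method (Kushner and Yin 1997). The telescoping bound in Lemma 1 is Dini's estimate for the tails of a series (Rudin 1976, Chapter 3, Exercise 12). The compactness and crossing arguments in Section 3.3 follow the ideas of Kushner and Clark (1978) and are written out in full.

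## 1.3 This Work's Contribution

1. We choose interval lengths that work for every square-summable gain sequence and reduce GCSA to Euler's method (Lemmas 1 and 2). The convergence theorem then follows from one application of the Arzelà–Ascoli theorem and a short stability argument (Theorem 1). The only probabilistic estimate is one variance bound.
2. We show that the theorem is false as printed, for two independent reasons (Examples 1 and 2). Theorem 1 therefore includes two amendments, A2\* and A6\*. Both are automatic for randomized selection and for strictly cyclic updates of disjoint subvectors.
3. We show that, under the printed hypotheses alone, the proof applies to almost every sample path on which all of the iterates converge as claimed (Corollary 1). It therefore covers any other valid repair of that claim.

## 1.4 Overview of Contents

Section 2 states the algorithm and the conditions. Sections 3.1–3.3 contain the whole proof. Section 3.4 treats two special cases, Section 3.5 gives the counterexamples, and Section 4 concludes.

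# 2 Preliminaries

This section restates the setting of Hernández (2017), with the updates of an iteration numbered consecutively rather than grouped into blocks.

## 2.1 Generalized Cyclic SA

Let $g$ be the gradient of a loss function $L:\mathbb R^p\to\mathbb R$. Let $\mathcal S_1,\dots,\mathcal S_d$ be sets, possibly overlapping, whose union is $\{1,\dots,p\}$. For $v\in\mathbb R^p$, let $v^{(j)}$ be $v$ with the entries outside $\mathcal S_j$ set to zero.

Subvector $j$ has its own deterministic sequence of positive gains $a^{(j)}_0,a^{(j)}_1,\dots$. In iteration $k$ its gain is $\tilde a_k^{(j)}\equiv a_i^{(j)}$, where $i$ is the number of earlier iterations that updated it.

Iteration $k$ leads from $\hat\theta_{k,0}=\hat\theta_k$ to $\hat\theta_{k,\nu_k}=\hat\theta_{k+1}$ through a random number $\nu_k\ge1$ of updates. Update $\ell$ acts on a possibly random subvector $j=j(k,\ell)$:

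$$
\hat\theta_{k,\ell+1}=\hat\theta_{k,\ell}-\tilde a_k^{(j)}\big[g^{(j)}(\hat\theta_{k,\ell})+\beta_{k,\ell}\big]-u_{k,\ell},
\qquad u_{k,\ell}\equiv\tilde a_k^{(j)}\xi_{k,\ell}. \tag{1}
$$

The bias $\beta_{k,\ell}$ and the noise $\xi_{k,\ell}$ vanish outside $\mathcal S_j$. Let $C_k(j)$ be the number of updates to subvector $j$ in iteration $k$, and let $U_k\equiv\sum_\ell u_{k,\ell}$. (The dissertation writes $a_kD_k$ for $U_k$.)

## 2.2 The Conditions

The hypotheses of the printed theorem are as follows.

**A0** There are deterministic $a_k>0$ with $\sum a_k=\infty$ and $\sum a_k^2<\infty$, and constants $r_j\in[0,\infty)$, such that $\tilde a_k^{(j)}/a_k\to r_j$ w.p.1 and $E[\tilde a_k^{(j)}/a_k]\to r_j$.

**A1** There is a constant $N$ with $\nu_k\le N$ for all $k$.

**A2** The variables $\tilde a_k^{(j)}$ and $C_k(j)$ are independent, and $\mu(j)\equiv\lim_k E[\tilde a_k^{(j)}C_k(j)/a_k]$ exists and is finite. Moreover, $E[S_kS_i]=0$ for $k\ne i$, where
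$$S_k\equiv\sum_{j=1}^dE\big[\tilde a_k^{(j)}/a_k\big]\big(C_k(j)-E[C_k(j)]\big).$$

**A3** The function $g$ is continuous.

**A4** $\sup_{k,\ell}\|\hat\theta_{k,\ell}\|<\infty$ w.p.1.

**A5** W.p.1, the biases are bounded and $\max_\ell\|\beta_{k,\ell}\|\to0$.

**A6** For every $\varepsilon>0$, $\;P\big(\sup_{m\ge k}\|\sum_{i=k}^mU_i\|\ge\varepsilon\big)\to0$ as $k\to\infty$.

**A7** The point $\theta^*$ is a locally asymptotically stable equilibrium, with domain of attraction $DA(\theta^*)$, of
$$
\dot Z=-h(Z),\qquad h\equiv\sum_{j=1}^d\mu(j)\,g^{(j)}. \tag{2}
$$

**A8** W.p.1, $\hat\theta_k$ lies in a compact set $A\subset DA(\theta^*)$ for infinitely many $k$.

Solutions of (2) need not be unique, so stability and attraction refer to every solution with the given starting point. The two amendments are:

**A2\*** For each $j$, the variables $C_0(j),C_1(j),\dots$ are pairwise uncorrelated.

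**A6\*** $\max_\ell\|u_{k,\ell}\|\to0$ w.p.1.

Condition A2\* is the orthogonality clause of A2 applied to each summand of $S_k$. It may replace that clause, which is never used below. Condition A6\* asks of each update what A6 already gives for each whole iteration, namely that its scaled noise tends to zero.

# 3 Convergence of GCSA

Section 3.1 groups the iterations into epochs. Section 3.2 shows that each epoch is one Euler step, and Section 3.3 deduces the theorem.

## 3.1 Grouping the GCSA Iterations

Let $t_k\equiv\sum_{i<k}a_i$. Starting from $k_0=0$, define

$$
q_n\equiv\Big(\sum_{k\ge k_n}a_k^2\Big)^{1/2},\qquad
k_{n+1}\equiv\min\big\{k:\ t_k-t_{k_n}\ge\sqrt{q_n}\big\}.
$$

By A0 the $k_n$ are finite and strictly increasing, and $q_n\downarrow0$. The $n$th *epoch* is $K_n\equiv\{k:k_n\le k<k_{n+1}\}$. Its length $\delta_n\equiv\sum_{k\in K_n}a_k$ satisfies

$$\sqrt{q_n}\le\delta_n\le\sqrt{q_n}+q_n,$$

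because its last gain is at most $q_n$. Hence $\delta_n\to0$. The gain spent on subvector $j$ during the epoch, per unit of time, is

$$m_n(j)\equiv\frac1{\delta_n}\sum_{k\in K_n}\tilde a_k^{(j)}C_k(j).$$

By A0 and A1, the sequence $m_n(j)$ is bounded w.p.1.

**Lemma 1.** *Under A0–A2 and A2\*, $m_n(j)\to\mu(j)$ w.p.1 for each $j$.*

*Proof.* Let $V_n\equiv\delta_n^{-1}\sum_{k\in K_n}a_k\big(C_k(j)-E[C_k(j)]\big)$. The epochs are deterministic, so A1 and A2\* give

$$
E[V_n^2]\le\frac{N^2}{\delta_n^2}\sum_{k\in K_n}a_k^2\le N^2\,\frac{q_n^2-q_{n+1}^2}{q_n}\le2N^2(q_n-q_{n+1}).
$$

The right side telescopes. Thus $E\sum_nV_n^2<\infty$, and $V_n\to0$ w.p.1.

By A0, A1 and the independence in A2, we have $r_jE[C_k(j)]\to\mu(j)$. Therefore, w.p.1,

$$\tilde a_k^{(j)}C_k(j)=a_k\Big[r_j\big(C_k(j)-E[C_k(j)]\big)+\mu(j)+o(1)\Big].$$

Summing over $K_n$ gives $m_n(j)=r_jV_n+\mu(j)+o(1)$. $\square$

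From here on, the amendments are used only through the following two properties of a sample path:

$$
\max_\ell\|u_{k,\ell}\|\to0,\qquad\quad
\sum_{j=1}^d\big(m_n(j)-\mu(j)\big)\,g^{(j)}(\hat\theta_{k_n})\to0. \tag{3}
$$

The first is A6\*. The second holds w.p.1 by Lemma 1, A3 and A4.

## 3.2 Rewriting the GCSA Recursion

Condition A6 implies that $\sum_kU_k$ converges w.p.1. Indeed, $\sup_{m\ge l\ge k}\|\sum_{i=l}^mU_i\|$ is nonincreasing in $k$ and is at most twice the supremum in A6. It tends to zero in probability, and hence w.p.1. We may therefore define

$$T_k\equiv\sum_{i\ge k}U_i,\qquad y_n\equiv\hat\theta_{k_n}-T_{k_n},$$

and $T_k\to0$ w.p.1. The rest of the argument is carried out on a fixed sample path, and constants may depend on that path.

**Lemma 2.** *Assume A0–A6. On almost every path satisfying (3),*

$$
\max_{k\in K_n,\ 0\le\ell\le\nu_k}\|\hat\theta_{k,\ell}-y_n\|\to0 \tag{4}
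$$

*and*

$$
y_{n+1}=y_n-\delta_n\big[h(y_n)+o(1)\big]. \tag{5}
$$

*Proof.* The gains used in epoch $n$ add up to $\delta_n\sum_jm_n(j)=O(\delta_n)$, and the bracket in (1) is bounded by A3–A5. Summing (1) from the start of the epoch therefore gives

$$\hat\theta_{k,\ell}-y_n=T_k-\sum_{i<\ell}u_{k,i}+O(\delta_n),\qquad k\in K_n .$$

The sum has at most $N$ terms, so the first part of (3) yields (4). In particular, the $y_n$ are bounded.

Since $g$ is uniformly continuous on bounded sets, (4) and A5 show that the bracket in (1) equals $g^{(j)}(\hat\theta_{k_n})+o(1)$, uniformly over the epoch. Now sum (1) over the whole epoch. The noise terms add up to $T_{k_n}-T_{k_{n+1}}$ and cancel, which leaves

$$y_{n+1}-y_n=-\delta_n\Big[\sum_{j=1}^dm_n(j)\,g^{(j)}(\hat\theta_{k_n})+o(1)\Big].$$

By the second part of (3), this bracket is $h(\hat\theta_{k_n})+o(1)$. By (4), that equals $h(y_n)+o(1)$. $\square$

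## 3.3 The Convergence Theorem

Let $Z_0$ be the piecewise linear function with $Z_0(t_k)=\hat\theta_k$, extended by $Z_0(t)=\hat\theta_0$ for $t\le0$. Let $Z_k(t)\equiv Z_0(t_k+t)$.

**Theorem 1.** *Assume A0–A6, A2\* and A6\*. Then the following hold w.p.1.*

*(a) Every sequence $\tau_i\to\infty$ has a subsequence along which $Z_0(\tau_i+\cdot)$ converges, uniformly on bounded intervals, to a bounded solution $Z:\mathbb R\to\mathbb R^p$ of (2). In particular, $\{Z_k\}$ has such a subsequence.*

*(b) If A7 and A8 also hold, then $\hat\theta_k\to\theta^*$, and indeed $\max_\ell\|\hat\theta_{k,\ell}-\theta^*\|\to0$.*

*Proof.* Properties (3) hold w.p.1, so fix a path on which A4, (4) and (5) hold.

**Step 1: Limits solve the ODE.** Let $Y$ be the piecewise linear function with $Y(t_{k_n})=y_n$, constant for $t\le0$. By (5), $Y$ is bounded and Lipschitz, and its $n$th piece stays within $O(\delta_n)$ of $y_n$. Hence (4), (5) and the continuity of $h$ give, as $t\to\infty$,

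$$Z_0(t)-Y(t)\to0,\qquad \dot Y(t)=-h(Y(t))+o(1)\quad\text{away from the vertices.}$$

By the Arzelà–Ascoli theorem, a subsequence of $Y(\tau_i+\cdot)$ converges uniformly on bounded intervals to a bounded function $Z$. The same subsequence of $Z_0(\tau_i+\cdot)$ has the same limit. For fixed $t$,

$$Y(\tau_i+t)-Y(\tau_i)=-\int_0^th\big(Y(\tau_i+s)\big)\,ds+o(1).$$

Passing to the limit shows that $Z$ solves (2). This proves (a).

**Step 2: The path comes arbitrarily close to $\theta^*$.** Assume A7 and A8, and put $\rho(t)\equiv\|Z_0(t)-\theta^*\|$. Apply (a) to the times $t_k$ at which $\hat\theta_k\in A$. The limit has $Z(0)\in A$, so $Z(t)\to\theta^*$. Each value $Z(t)$ is a limit of values of $Z_0$ at times tending to infinity. Hence $\liminf_{t\to\infty}\rho(t)=0$.

**Step 3: The path cannot keep leaving.** Suppose that $\limsup_{t\to\infty}\rho(t)>\varepsilon>0$. By A7 there is an $\eta\in(0,\varepsilon)$ such that every solution with $\|Z(0)-\theta^*\|\le\eta$ stays within $\varepsilon/2$ of $\theta^*$ for $t\ge0$ and tends to $\theta^*$.

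By Step 2, the continuous function $\rho$ rises from $\eta$ to $\varepsilon$ at arbitrarily late times. Taking its last visit to $\eta$ in each rise, we obtain times $\tau_i<\sigma_i$ with $\tau_i\to\infty$ and

$$\rho(\tau_i)=\eta,\qquad\rho(\sigma_i)=\varepsilon,\qquad\rho\ge\eta\ \text{ on }[\tau_i,\sigma_i].$$

Apply (a) to these $\tau_i$. The limit $Z$ starts at distance $\eta$ from $\theta^*$. It therefore stays within $\varepsilon/2$ of $\theta^*$, and $\|Z(s)-\theta^*\|<\eta$ for some $s>0$. For large $i$ in the subsequence, uniform convergence on $[0,s]$ gives

$$\rho<\varepsilon\ \text{ on }[\tau_i,\tau_i+s],\qquad\rho(\tau_i+s)<\eta .$$

The first inequality puts $\tau_i+s$ in $[\tau_i,\sigma_i]$, and the second is then a contradiction. Thus $\rho(t)\to0$, so $\hat\theta_k\to\theta^*$. The intermediate iterates follow by (4). $\square$

The dissertation also claims convergence of the intermediate iterates, in its Corollary 1. The next result determines exactly when that conclusion is true under the printed hypotheses.

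**Corollary 1.** *Assume A0–A8 only. Then, w.p.1, $\max_\ell\|\hat\theta_{k,\ell}-\theta^*\|\to0$ if and only if (3) holds.*

*Proof.* The proof of Theorem 1 used the amendments only to obtain (3), so (3) is sufficient.

Conversely, suppose that all of the iterates tend to $\theta^*$. By (1), $u_{k,\ell}=\hat\theta_{k,\ell}-\hat\theta_{k,\ell+1}+O(a_k)$, which gives the first part of (3). Since the $m_n(j)$ are bounded, the second part follows once we know that $g(\theta^*)=0$.

Write $h=\Lambda g$ with $\Lambda$ a constant diagonal matrix. Solutions of (2) start from every point near $\theta^*$ by Peano's theorem, and they tend to $\theta^*$ by A7. A zero diagonal entry of $\Lambda$ would keep one coordinate constant along all of them, which is impossible. Hence $h(\theta^*)=0$ implies $g(\theta^*)=0$. $\square$

## 3.4 Two Special Cases

The dissertation singles out two versions of GCSA, its Algorithms 2 and 3.

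*Randomized selection.* Each iteration makes one update, and the subvectors are drawn independently. Then A2\* holds. Also $u_{k,0}=U_k\to0$ by A6, so A6\* holds. Theorem 1 thus gives the printed theorem with no added hypothesis.

*A deterministic pattern.* Here $C_k(j)$ is not random, so A2\* holds. Suppose that no coordinate is updated twice in one iteration, as in the cyclic seesaw algorithm. Then the $u_{k,\ell}$ have disjoint supports, so $\|u_{k,\ell}\|\le\|U_k\|\to0$, and again no added hypothesis is needed. If coordinates are repeated, A6\* follows from the usual moment condition $\sum_kE\sum_\ell\|u_{k,\ell}\|^2<\infty$.

## 3.5 On the Amended Conditions

Neither amendment can be dropped. Each of the following examples satisfies A0–A8 and one of the two amendments.

*Condition A6\*.* The proof of Lemma 7 in Hernández (2017) infers from the convergence of $\sum U_k$ that the partial noise sums inside an iteration vanish. This fails when large terms cancel, even if the noise is independent with mean zero.

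**Example 1.** Take $p=d=1$ and $L(\theta)=\theta^2/2$, with two updates per iteration, no bias, and $\tilde a_k^{(1)}=a_k=1/(k+1)$. Let the variables $w_{k,\ell}$ be independent, equal to $1-2^{k+1}$ with probability $2^{-k-1}$ and to $1$ otherwise. They have mean zero. Choose the noise so that $u_{k,0}=-w_{k,0}$ and $u_{k,1}=w_{k,1}$.

By the Borel–Cantelli lemma, w.p.1 we have $w_{k,0}=w_{k,1}=1$ for all large $k$. Then $U_k=0$, so A6 holds. For such $k$,

$$\hat\theta_{k,1}=(1-a_k)\hat\theta_k+1,\qquad\hat\theta_{k+1}=(1-a_k)^2\hat\theta_k-a_k .$$

The second relation can be written as

$$(k+1)^2\big(\hat\theta_{k+1}+\tfrac12\big)=k^2\big(\hat\theta_k+\tfrac12\big)-\tfrac12 .$$

Hence $\hat\theta_k\to-1/2$, and all of the iterates are bounded.

The ODE is $\dot Z=-2Z$, so A0–A8 and A2\* hold with $\theta^*=0$ and $A=[-1,1]$. Yet $\hat\theta_k$ does not tend to $\theta^*$. Moreover, the only limit of $\{Z_k\}$ is the constant $-1/2$, which does not solve the ODE. Both conclusions of the printed theorem fail.

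*Condition A2\*.* The proof of Lemma 6 in Hernández (2017) passes from the scalar series $\sum a_kS_k$ to a series in which the summands of $S_k$ carry different weights $g^{(j)}(\hat\theta_k)$. However, $S_k$ can vanish identically while the schedule is badly unbalanced.

**Example 2.** Take $p=d=2$, $\mathcal S_j=\{j\}$, no noise, $\hat\theta_0=(1,1)$, and

$$L(x,y)=-(1-x^2)(1-y^2),\qquad g(x,y)=\big(2x(1-y^2),\ 2y(1-x^2)\big).$$

The algorithm runs in rounds $i=1,2,\dots$, with $a_k=8^{-i}$ throughout round $i$. The round contains an $x$-run of $16^i$ iterations, each updating $x$ twice, and a $y$-run of $16^i$ iterations, each updating $y$ twice. A fair coin, tossed once at the outset, decides which run comes first. The round ends with one iteration that updates each coordinate once.

Let each subvector's gain sequence list the value $8^{-i}$ exactly $16^i+1$ times, for $i=1,2,\dots$. Then $\tilde a_k^{(j)}=a_k$ for all $k$. Since $\sum_i16^i8^{-i}=\infty$ and $\sum_i16^i64^{-i}<\infty$, A0 holds. Also $E[C_k(j)]=1$ and $C_k(1)+C_k(2)=2$. Thus $S_k=0$, and A2 holds with $h=g$.

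In the $x$-run of round $i$, let the bias be $2^{-i}$ for the first $16^i$ updates and $-2^{-i}$ for the remaining $16^i$. Let it be zero elsewhere. The first entry of $g$ vanishes on the line $y=1$, so each $x$-run carries the iterate from $(1,1)$ to $(0,1)$ and back. All other updates take place at $(1,1)$, where $g=0$, and have no effect.

The origin is asymptotically stable for (2), since the Hessian of $L$ there is $2I$. The unique solution from $(0,1)$ is $(0,e^{-2t})$. So A0–A8 and A6\* hold with $\theta^*=(0,0)$ and $A=\{(0,1)\}$. Nevertheless, the iterates never leave the line $y=1$ and do not converge.

# 4 Concluding Remarks

The proof rests on the epoch length $\sqrt{q_n}$, the fourth root of the tail of $\sum a_k^2$. This length tends to zero, so continuity alone freezes the gradient over an epoch. It is also large enough that the variances of the epoch averages are summable. As a result, no martingale or maximal inequality is needed, and no error term has to be interpolated.

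The argument never uses the fact that $g$ is a gradient, so it applies equally to root-finding. It also allows correlated schedules. If $\sup_k\sum_i|\operatorname{Cov}(C_k(j),C_i(j))|\le c$, then $a_ka_i\le(a_k^2+a_i^2)/2$ gives the variance bound of Lemma 1 with $c$ in place of $N^2$, and the rest is unchanged.
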